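# Beyond the Simplex: Condensation of Hyperspherical Class Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

The HYPO objective for out-of-distribution generalization contains a loss meant to separate $C$ class prototypes in $\mathbb R^d$ as far as possible. Its guarantee covers $C\le d+1$. We show that it does not extend past $C=2d$, even approximately. Let $C=2d+k$ with $k\ge1$ and $d\ge 32k$, so that all pairwise cosines can be made at most $2k/d$. We prove that, with unconstrained features and temperature $\tau\le 1/(\mathrm{poly}(k)\,d)$, every minimizer has two prototypes with cosine at least $1/\mathrm{poly}(k)$, however large $d$ is. The same bound holds for two temperature-free objectives, the hyperspherical prototype loss and the KoLeo regularizer. For fixed $k$, the temperature scale $1/d$ is optimal: at every temperature, HYPO minimizers have largest cosine $O(\tau\log d+k^2/(\tau d))$.

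## 1 Introduction

A nearest-prototype classifier tolerates a distribution shift only while the shifted features stay closest to their own prototype. Its most fragile classes are those whose prototypes are closest together. This makes the placement of prototypes a basic design question in out-of-distribution (OOD) generalization.

Ye et al. (2021) bound the OOD error of features that vary little across domains and separate the classes. Bai et al. (2024) turned these requirements into the two terms of the HYPO loss. They justify the separation term by showing that a regular simplex minimizes it when $C\le d+1$. For larger $C$ no such simplex exists. One might still expect good separation at low temperature, where each prototype is repelled mainly by its nearest neighbor.

> **RQ:** When there are more classes than a simplex can hold, does minimizing the HYPO loss still separate all classes nearly as well as possible?

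We show that it does not. Up to $2d$ prototypes fit on the sphere without an acute angle. Any $k$ further prototypes create crowding, which can be shared by all classes or placed on a few. At low temperature, the loss always leaves a few classes with crowding that does not vanish as the dimension grows. We call this *condensation*.

**Lower bound.** For $C=2d+k$, $d\ge32k$, free features and $\tau\le1/(\mathrm{poly}(k)\,d)$, the largest cosine at a minimizer exceeds the best possible value by a factor of at least $d/\mathrm{poly}(k)$ (Theorem 5.1). Two related losses without a temperature behave in the same way (Theorem 5.2). For fixed $k$, condensation disappears when $1/d\ll\tau\ll1/\log d$ (Theorem 5.3).

**Theoretical insight.** If all nearest-neighbor cosines are small, their sum is at least about $2\sqrt{\lceil k/2\rceil}$ (Theorem 6.1). Low-dimensional codes from strongly regular graphs have a smaller sum for every $k\ge1$. The leading constant matters: for $k=2$ the comparison is between $2$ and $5/3$.

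## 2 Problem Setup

Let $\mu_1,\dots,\mu_C\in S^{d-1}$ be prototypes, and write $g_{il}=\mu_i^\top\mu_l$. Let $z_1,\dots,z_N\in S^{d-1}$ be the features pooled over the training domains, with labels $c(1),\dots,c(N)$. Every class has at least one sample. The HYPO loss is $\mathcal L=\mathcal L_{\rm var}+\mathcal L_{\rm sep}$, where

$$
\mathcal L_{\rm var}=-\frac1N\sum_{n=1}^N\log\frac{e^{z_n^\top\mu_{c(n)}/\tau}}{\sum_l e^{z_n^\top\mu_l/\tau}},\qquad
\mathcal L_{\rm sep}=\frac1C\sum_{i=1}^C\log\Big(\frac1{C-1}\sum_{l\ne i}e^{g_{il}/\tau}\Big).
$$

We treat the features as free unit vectors. The prototypes may be free too, or may be required to equal the normalized class means, which idealizes HYPO's moving average. Our results hold in both cases.

**Definition 2.1 (Nearest cosine).** The nearest cosine of class $i$ is $\theta_i=\max_{l\neq i}g_{il}$. The largest cosine is $\theta=\max_i\theta_i$.

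A feature at $\mu_i$ reaches a decision boundary after a rotation by $\frac12\arccos\theta_i$. Thus $\theta$ determines the shift that all classes can tolerate.

**Definition 2.2 (Score).** The score of class $i$ and the total score are

$$
m_i=\tau\log\Big(\frac1{C-1}\sum_{l\ne i}e^{g_{il}/\tau}\Big),\qquad M=\sum_i m_i=\tau C\,\mathcal L_{\rm sep}.
$$

Comparing the average with its largest term gives

$$
\theta_i-\tau\log C\le m_i\le\theta_i. \tag{1}
$$

## 3 Motivation of the Construction

We start from two known facts.

**Theorem 3.1 (Bai et al., 2024, Lemma J.1).** If $C\le d+1$, the regular simplex minimizes $\mathcal L_{\rm sep}$.

**Theorem 3.2 (Rankin, 1955).** The least possible $\theta$ is $-1/(C-1)$ for $C\le d+1$. It is $0$ for $d+2\le C\le2d$, and positive for $C>2d$.

**Remarks.** For $C\le d+1$, one configuration minimizes both $\mathcal L_{\rm sep}$ and $\theta$. By (1), however, the low-temperature loss measures the *sum* of the nearest cosines. A few cosines of constant size cost about as much as $2d$ cosines of size $1/d$.

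> To find out which of these the loss prefers, we compare the total score of a localized defect with the least total score that any spread-out defect can achieve.

## 4 Method

Let $k\ge1$, $d\ge32k$, $C=2d+k$ and $j=\lceil k/2\rceil$.

### 4.1 Two Ways to Place the Extra Prototypes

**The spread code.** Split $\mathbb R^d$ into $j$ orthogonal subspaces, each of dimension at least $\lfloor d/j\rfloor$. In each, take a full-dimensional regular simplex and its negative. This gives $2d+2j$ points; delete one if $k$ is odd. Any two distinct points that are not antipodal satisfy

$$
|g_{il}|\le 1/\lfloor d/j\rfloor\le 2k/d. \tag{2}
$$

**The condensed code.** This code is built around a core whose size does not depend on $d$.

**Lemma 4.1 (Cores).** For every $k\ge1$ there are $D\le32k$, $\alpha\in(0,\frac14]$, and $2D+k$ unit vectors in $\mathbb R^D$ with pairwise cosines at most $\alpha$, such that

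$$
M_0:=(2D+k)\log\frac1{1-\alpha}\le\min\Big\{2\sqrt j-\frac1{25},\ 7k^{1/3}\Big\}.
$$

The proof is in Appendix B. Complete the core with the vectors $\pm e_{D+1},\dots,\pm e_d$. These have nearest cosine $0$, so the condensed code satisfies

$$
M\le\sum_i\theta_i\le\sum_i\log\frac1{1-\theta_i}\le M_0. \tag{3}
$$

### 4.2 Geometrical Interpretation

For $k=2$, the spread code has $\theta_i=1/d$ for every class, so $\sum_i\theta_i=2+2/d$. As a core we can use the ten points in $\mathbb R^4$ associated with the Petersen graph. Ten classes then have $\theta_i=1/6$ and all others have $\theta_i=0$, so the sum is $5/3$. The second code has the smaller sum, although its worst pair is much closer.

This compares only two configurations. A statement about minimizers must rule out every configuration with small cosines, including those with unequal or negative scores.

## 5 Main Results and Analysis

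**Theorem 5.1 (Condensation).** There is an absolute constant $K$ with the following property. Let $k\ge1$, $d\ge32k$, $C=2d+k$ and $0<\tau\le(2k)^{-K}/d$. Suppose that $\mathcal L_{\rm sep}$ is within $1$ of its infimum, or that $\mathcal L$ is within $1$ of its infimum. Then:

(a) at least $\max\{1,\,k-25k^{2/3}\}$ classes have $\theta_i\ge(2k)^{-K}$;

(b) for every $t>0$, at most $12k^{1/3}/t$ classes have $\theta_i\ge t+\tau\log C$.

Fix $k$ and let $d$ grow. By (2), all classes could tolerate a rotation of $\pi/4-O(1/d)$. By (a), some class at a minimizer falls short of $\pi/4$ by a constant. By (b), only boundedly many classes fall short by any given constant.

**Losses without a temperature.** Mettes et al. (2019) place prototypes by minimizing $\frac1C\sum_i\theta_i$. The KoLeo regularizer of Sablayrolles et al. (2019) is $-\frac1C\sum_i\log\min_{l\ne i}\|\mu_i-\mu_l\|$.

**Theorem 5.2.** Let $k\ge1$, $d\ge32k$ and $C=2d+k$. Every minimizer of either of these losses over $(S^{d-1})^C$ satisfies (a) and (b), with $\tau=0$ in (b).

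**Effect of the temperature.** Raising the temperature removes the defect.

**Theorem 5.3.** Let $k\ge1$, $d\ge32k$, $C=2d+k$ and $\tau>0$. Every minimizer of $\mathcal L_{\rm sep}$ or of $\mathcal L$ satisfies

$$
\theta\le O\Big(\tau\log d+\frac{k^2}{\tau d}\Big),
$$

with an absolute implied constant.

For fixed $k$, the temperature range in Theorem 5.1 is therefore optimal up to a constant factor. Minimizers have $\theta=O(\sqrt{\log d/d})$ at $\tau=(d\log d)^{-1/2}$. Cooling to a small multiple of $1/d$ raises $\theta$ to a constant.

**Position of the logarithm.** Consider instead the single logarithm $\log\big(\frac1{C(C-1)}\sum_{i\ne l}e^{g_{il}/\tau}\big)$, as in the uniformity loss of Wang and Isola (2020). Multiplied by $\tau$, it lies between $\theta-2\tau\log C$ and $\theta$. By (2), its minimizers have $\theta\le2k/d+2\tau\log C$. Condensation thus comes from taking the logarithm class by class.

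## 6 Why Do Prototypes Condense?

The main step is a lower bound on the total score when no single score is large. The following notion covers scores and nearest cosines at once, and is preserved when points are deleted.

**Definition 6.1 (Envelope).** Real numbers $m_1,\dots,m_C$ form an *$\eta$-envelope* of the prototypes if

$$
g_{il}\le\min\{m_i,m_l\}+E_{il}\qquad(i\ne l)
$$

for a symmetric, entrywise nonnegative matrix $E$ with zero diagonal and $\|E\|_F\le\eta$.

**Theorem 6.1 (Cost of spreading).** There is an absolute constant $K_0>0$ with the following property. Let $d,k\ge1$ and $0<\varepsilon\le1$. If $2d+k$ unit vectors in $\mathbb R^d$ have an $\varepsilon^2$-envelope with all $m_i\le\varepsilon^3$, then

$$
\sum_i m_i\ge2\sqrt{\lceil k/2\rceil}-(2k)^{K_0}\varepsilon .
$$

**Implications.** For $k=2$, the spread code shows that the constant $2$ is optimal. For every $k$ and small $\varepsilon$, the bound exceeds the value $M_0$ of the condensed code. A minimizer must therefore have a score above $\varepsilon^3$.

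The proof shows that all but a few prototypes form nearly antipodal pairs. After projecting out at least half of the unpaired prototypes, the axes of these pairs have $\lceil k/2\rceil$ independent linear dependencies. These dependencies force the stated total score. Details are in Appendix A.

## 7 Related Works

**Hyperspherical losses.** The separation loss of Bai et al. (2024) also appears as the dispersion loss of Ming et al. (2023). Koromilas et al. (2024) analyze a family of losses with the same class-wise logarithm. They identify the minimizers for at most $d+1$ points and, following Wang and Isola (2020), in the limit of infinitely many points. Neither regime contains ours.

**Neural collapse with many classes.** Jiang et al. (2024) show that low-temperature cross-entropy selects configurations that maximize the margin of the worst class. Alcala et al. (2026) prove that for $d+2\le C\le2d$ these are exactly the optimal spherical codes. These are the closest results on minimizers beyond the simplex. Our theorems show that the separation losses considered here do not protect the worst class in this way.

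**Codes near Rankin's bound.** Balla (2023) proves $\theta=\Omega(k^{1/3}/C)$ for $C=2d+k$. That bound applies to all codes and vanishes as $d$ grows. Our cubic trace inequality follows his approach. Böröczky et al. (2017) obtain nearly antipodal pairs under a much stronger smallness assumption on the cosines. Passing to linear dependencies and bounding an absolute value by a quadratic follows Bukh and Cox (2020), who treat nearly orthogonal lines. The cut in Lemma A.3 is a weighted form of an argument of Lovász (1966). The cores are subsets of classical codes (Cameron et al., 1978).

## 8 Conclusion

With $2d+k$ classes, $k$ fixed and $d$ large, the HYPO loss with free features misses the optimal largest cosine by a factor of order $d$ once $\tau$ is below a small multiple of $1/d$. This temperature scale is optimal, and two temperature-free losses have the same defect.

The results do not conflict with HYPO's variation bound. They also do not concern its experiments, which use $C\le d$ and a default temperature of $0.1$. We have not optimized $K$. Whether the zero-temperature minimizers consist exactly of a bounded core and a cross-polytope remains open.

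## A Theoretical Analysis

**Notations.** Write the Gram matrix as $G=I-A+B$, where $A$ and $B$ are the entrywise negative and positive parts of $G-I$. Both are symmetric and nonnegative, with zero diagonal and disjoint supports. Put $F=\sum_i\mu_i\mu_i^\top$ and $v=\sum_i\mu_i$. For matrices, $\|\cdot\|$ is the operator norm. Since $G\succeq0$, the Perron–Frobenius theorem gives

$$
\|A\|=\lambda_{\max}(A)\le1+\|B\|. \tag{4}
$$

We begin with three general lemmas.

**Lemma A.1.** The scores form a $2\tau C$-envelope.

*Proof.* We have $\sum_{l\ne i}e^{(g_{il}-m_i)/\tau}=C-1$ and $x_+^2\le2e^x$. Hence $\sum_{l\ne i}(g_{il}-m_i)_+^2\le2\tau^2C$. For $i\ne l$, take $E_{il}=\max\{(g_{il}-m_i)_+,(g_{il}-m_l)_+\}$. ∎

**Lemma A.2.** The negative terms of a $1$-envelope sum to at least $-4$.

*Proof.* Suppose there are $\nu$ negative terms, with sum $-T$. If $\nu=1$, then $m_i\ge g_{il}-E_{il}\ge-2$. If $\nu\ge2$, the sum of the corresponding vectors has squared norm at most $\nu-(\nu-1)T+\nu$. Hence $T\le4$. ∎

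**Lemma A.3.** A family of unit vectors with $\|B\|_F\le1/10$ can be split into two parts, each with Gram matrix $\succeq I/3$.

*Proof.* By (4), $\|A\|\le1.1$. Taking a Perron vector on each connected component gives a positive vector $u$ with $Au\le1.1u$. Choose a maximum cut for the edge weights $A_{il}u_iu_l$. At most half of the weight at any vertex stays in its own part, since otherwise moving that vertex would enlarge the cut.

For either part $X$ we get $A_Xu_X\le0.55u_X$, so $\|A_X\|\le0.55$. Therefore $G_X\succeq(1-0.55-0.1)I\succeq I/3$. ∎

**Standing assumptions.** We now work under the hypotheses of Theorem 6.1. Put $C=2d+k$, $j=\lceil k/2\rceil$ and $M=\sum_i m_i$. We write $X\lesssim Y$ if $X\le(2k)^{K'}Y$ for an absolute constant $K'$.

We may assume $M<2\sqrt j$. We may also assume $\varepsilon\le(2k)^{-K_1}$ for a large absolute $K_1$, since otherwise the theorem follows from $M\ge-4$ once $K_0$ is large. No implied constant below depends on $K_1$. Thus any quantity $\lesssim\varepsilon$ is as small an absolute constant as we need.

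Let $a_i=\sqrt{(m_i)_+}$ and $S=\|a\|^2$. Lemma A.2 gives $S\lesssim1$. Since $B\le aa^\top+E$ entrywise, (4) gives

$$
\|B\|_F\le S+\varepsilon^2\lesssim1,\qquad\|A\|\lesssim1,\qquad\|G\|\lesssim1 .
$$

More than $2d$ vectors cannot be split into two linearly independent sets. So Lemma A.3 implies $\|B\|_F>1/10$, and hence

$$
C\varepsilon^3\ge S\ge1/20. \tag{5}
$$

**Lemma A.4 (Near-antipodes).** Let $\pi_i=\max_lA_{il}\le 1$. Then $\sum_i(1-\pi_i)\lesssim1$.

*Proof.* Write the eigenvalues of $F$ as $2+\delta_1,\dots,2+\delta_d$, and put $\Delta^2=\sum_r\delta_r^2$. Then $\delta_r\ge-2$ and $\sum_r\delta_r=k$. The matrix $G$ has these eigenvalues and $d+k$ further zeros. Hence

$$
\operatorname{tr}(A-B)^3=\operatorname{tr}(I-G)^3=-2k-\sum_r\delta_r^2(3+\delta_r)\le-\Delta^2 .
$$

The traces of $A^3$ and $AB^2$ are nonnegative, and $\operatorname{tr}B=0$. Expanding the cube gives

$$
\Delta^2\le3\operatorname{tr}\big((A^2-I)B\big)+\operatorname{tr}B^3\lesssim\|A^2-I\|_F+1 .
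$$

On the other hand, $\|G^2-2G\|_F\le\|G\|\Delta$ and

$$
A^2-I=(G^2-2G)-B(G-I)-(G-I)B+B^2 ,
$$

so $\|A^2-I\|_F\lesssim\Delta+1$. Together these bounds give $\Delta\lesssim1$ and $\|A^2-I\|_F\lesssim1$.

Let $r_i=\sum_lA_{il}^2\ge\pi_i^2$. Since $A$ is nonnegative,

$$
\begin{aligned}
\|A^2-I\|_F^2&\ge\sum_i(r_i-1)^2+\sum_i\sum_{l\ne l'}A_{il}^2A_{il'}^2\\
&\ge\sum_i(r_i-1)^2+\sum_ir_i(r_i-\pi_i^2).
\end{aligned}
$$

The first sum shows that $\lesssim1$ indices have $r_i<1/2$. The second then gives $\sum_i(r_i-\pi_i^2)\lesssim1$. Finally, $\|G\|_F^2\ge C^2/d\ge2C$, so

$$
\sum_ir_i=\|G\|_F^2-C-\|B\|_F^2\ge C-\|B\|_F^2 .
$$

Thus $\sum_i(1-\pi_i)\le\sum_i(1-\pi_i^2)\lesssim1$. ∎

Call $\{i,l\}$ a *pair* if $g_{il}\le-1+\varepsilon$. Pairs are disjoint. Indeed, two partners of $i$ would both lie within $\sqrt{2\varepsilon}$ of $-\mu_i$, so their cosine would be at least $1-4\varepsilon$. The envelope allows at most $\varepsilon^3+\varepsilon^2$.

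Let $P$ be the set of paired indices and $U$ its complement. A *block* is a pair or a single index of $U$. For a block $b$, put $s_b=\sum_{i\in b}\mu_i$ and $M_b=\sum_{i\in b}m_i$. An index in $U$ has $1-\pi_i>\varepsilon$, and a pair containing $i$ has $\|s_b\|^2=2(1-\pi_i)$. Lemma A.4 therefore gives

$$
|U|\lesssim1/\varepsilon,\qquad\sum_b\|s_b\|^2\lesssim1/\varepsilon. \tag{6}
$$

**Lemma A.5 (Negative blocks).** $T:=-\sum_{b:M_b<0}M_b\lesssim\varepsilon$.

*Proof.* Put $Y=\sum_{b:M_b<0}s_b$ and $V=\sum_b\|s_b\|^2+\sum_{i,l}E_{il}$. We have $\sum_{i,l}E_{il}\le C\varepsilon^2$, so (5) and (6) give $V\lesssim C\varepsilon^2$.

For $l\notin b$, the envelope gives $s_b^\top\mu_l\le M_b+\sum_{i\in b}E_{il}$. Summing over the negative blocks yields

$$
\|Y\|^2\le V,\qquad Y^\top v\le V-(C-2)T .
$$

Also $\|v\|^2\le C\|G\|\lesssim C$. Hence $(C-2)T\le V+\sqrt V\|v\|\lesssim C\varepsilon$. The claim follows because $C\ge3$. ∎

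**Lemma A.6 (Removing the unpaired vectors).** There is a subspace of dimension at most $|P|/2-j$ such that the orthogonal projections $\tilde\mu_i$ onto it satisfy

$$
\tilde g_{il}:=\tilde\mu_i^\top\tilde\mu_l\le g_{il}+\tilde E_{il}\qquad(i,l\in P),
$$

where $\tilde E$ is nonnegative and $\|\tilde E\|_F\lesssim\varepsilon$.

*Proof.* By (6), $\|B_U\|_F\le|U|\varepsilon^3+\varepsilon^2\lesssim\varepsilon^2$. Lemma A.3 gives $X\subseteq U$ with $|X|\ge|U|/2$ and $G_X\succeq I/3$. Project onto the orthogonal complement of the vectors indexed by $X$. Its dimension is $d-|X|\le|P|/2-k/2$. Since $|P|/2$ is an integer, this is at most $|P|/2-j$. The projected Gram matrix is

$$
\tilde G=G_P-G_{PX}G_X^{-1}G_{XP}.
$$

Compare it with

$$
H=G_P-A_{PX}(I-A_X)^{-1}A_{XP}.
$$

We have $I-A_X=G_X-B_X\succeq I/4$. Thus $\|A_X\|\le3/4$, and $(I-A_X)^{-1}=\sum_{n\ge0}A_X^n$ is nonnegative. It follows that $H\le G_P$ entrywise.

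The factors in the two formulas differ by $G_{PX}+A_{PX}=B_{PX}$ and by

$$
G_X^{-1}-(I-A_X)^{-1}=-G_X^{-1}B_X(I-A_X)^{-1}.
$$

Here $\|B_{PX}\|_F\le\sqrt{S|U|\varepsilon^3}+\varepsilon^2\lesssim\varepsilon$ and $\|B_X\|_F\lesssim\varepsilon^2$. All factors have operator norm $\lesssim1$, so $\|\tilde G-H\|_F\lesssim\varepsilon$. Take $\tilde E_{il}=|\tilde G_{il}-H_{il}|$. ∎

We can now prove the main inequality.

**Proof of Theorem 6.1.** For a pair $e=\{e^+,e^-\}$, put

$$
o_e=\tfrac12(\tilde\mu_{e^+}-\tilde\mu_{e^-}),\qquad y_e=\tfrac12(\tilde\mu_{e^+}+\tilde\mu_{e^-}),\qquad h_e=\sqrt{(M_e)_+}.
$$

Let $R_{ef}$ be the sum of the four entries of $E+\tilde E$ indexed by $e\times f$. Then $\|R\|_F\lesssim\varepsilon$. Projection does not increase norms, so $\|y_e\|^2\le\varepsilon/2$. Moreover,

$$
\|o_e\|^2=\|y_e\|^2-\tilde g_{e^+e^-}\ge1-\varepsilon-R_{ee}. \tag{7}
$$

For distinct pairs $e$ and $f$,

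$$
y_e^\top y_f+o_e^\top o_f=\tfrac12(\tilde g_{e^+f^+}+\tilde g_{e^-f^-}),\qquad
y_e^\top y_f-o_e^\top o_f=\tfrac12(\tilde g_{e^+f^-}+\tilde g_{e^-f^+}).
$$

Each right-hand side uses each of the four indices once. It is therefore at most $\frac12\min\{M_e,M_f\}+R_{ef}$. Consequently,

$$
|o_e^\top o_f|\le\tfrac12h_eh_f+R_{ef}-y_e^\top y_f. \tag{8}
$$

By Lemma A.6, the linear dependencies among the $|P|/2$ vectors $o_e$ form a space of dimension at least $j$. Let $\Pi$ be the orthogonal projection onto a $j$-dimensional subspace of it. Then $\sum_{e,f}\Pi_{ef}\,o_e^\top o_f=0$. Put $p_e=\sqrt{\Pi_{ee}}$ and

$$
W_{ef}=\frac12\Big(\frac{p_ep_f}{\sqrt j}+\sqrt j\,\frac{\Pi_{ef}^2}{p_ep_f}\Big).
$$

Indices with $p_e=0$ have zero rows in $\Pi$, and we omit them. The arithmetic–geometric mean inequality gives $W_{ef}\ge|\Pi_{ef}|$. The Schur product theorem gives $W\succeq0$, and hence $\|W\|_F\le\operatorname{tr}W\le j^{3/2}$.

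Since $\sum_f\Pi_{ef}^2=p_e^2$,

$$
\sum_{e,f}\Pi_{ef}^2\frac{h_e}{p_e}\frac{h_f}{p_f}\le\sum_e\frac{h_e^2}{p_e^2}\sum_f\Pi_{ef}^2=\|h\|^2 .
$$

Together with $(p^\top h)^2\le j\|h\|^2$, this gives $h^\top Wh\le\sqrt j\,\|h\|^2$.

Now use (8) and the inequality $\sum_{e,f}W_{ef}\,y_e^\top y_f\ge0$:

$$
\begin{aligned}
\sum_e\Pi_{ee}\|o_e\|^2&=-\sum_{e\ne f}\Pi_{ef}\,o_e^\top o_f\le\sum_{e\ne f}W_{ef}|o_e^\top o_f|\\
&\le\tfrac12\sqrt j\,\|h\|^2+\|W\|_F\|R\|_F+\sum_eW_{ee}\|y_e\|^2 .
\end{aligned}
$$

The last two terms are $\lesssim\varepsilon$. By (7), the left-hand side is at least $j(1-\varepsilon-\|R\|_F)$. Hence $2\sqrt j-\|h\|^2\lesssim\varepsilon$. Since $M\ge\|h\|^2-T$, Lemma A.5 completes the proof. ∎

### A.1 From the Cost of Spreading to Condensation

**Proof of Theorem 5.1.** Put $\varepsilon=(2k)^{-K_0}/100$ and $K=3K_0+20$. Then $(2k)^{-K}\le\varepsilon^3$. Since $C\le3d$, we have $2\tau C\le6\varepsilon^3\le\varepsilon^2$. By Lemma A.1, the scores form an $\varepsilon^2$-envelope.

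Take the condensed code and place every feature at its prototype. This is feasible under both conventions of Section 2, and it gives $\mathcal L_{\rm var}\le Ce^{-3/(4\tau)}\le1$. Also, $\mathcal L_{\rm var}$ is always nonnegative. Under either hypothesis of the theorem, (3) therefore gives

$$
M\le M_0+2\tau C\le M_0+\tfrac1{100}. \tag{9}
$$

Let $Z=\{i:m_i>\varepsilon^3\}$ and $k'=k-|Z|$. Every $i\in Z$ has $\theta_i\ge m_i>(2k)^{-K}$. If $k'\le0$, part (a) follows. Otherwise, apply Theorem 6.1 to the $2d+k'$ vectors outside $Z$, keeping their original scores as the envelope. The deleted scores are positive, so

$$
2\sqrt{\lceil k'/2\rceil}\le M+\tfrac1{100}\le M_0+\tfrac1{50}.
$$

The first bound in Lemma 4.1 gives $k'<k$. The second gives $\sqrt{2k'}\le7.02\,k^{1/3}$, and so $k'\le25k^{2/3}$. This proves (a).

Lemma A.2 and (9) give $\sum_i(m_i)_+\le M+4\le12k^{1/3}$. By (1), each class counted in (b) has $m_i\ge t$. This proves (b). ∎

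**Proof of Theorem 5.2.** Up to a positive factor and an additive constant, KoLeo equals $\sum_i\log\frac1{1-\theta_i}$. This sum is at least $\sum_i\theta_i$. By (3), a minimizer of either loss therefore has $\sum_i\theta_i\le M_0$. The numbers $m_i=\theta_i$ form a $0$-envelope, so the argument following (9) applies unchanged. ∎

## B Construction of the Cores

**Proof of Lemma 4.1.** Consider a connected $\kappa$-regular graph on $n$ vertices with adjacency matrix $\Gamma$. Suppose its second largest eigenvalue is $r>0$, with multiplicity $f$. With $J$ the all-ones matrix,

$$
rI-\Gamma+\frac{\kappa-r}{n}J
$$

is positive semidefinite of rank $D=n-1-f$. Normalizing its diagonal gives $n$ unit vectors in $\mathbb R^D$ with cosines at most $\alpha=(\kappa-r)/(rn+\kappa-r)$. For $k\le n-2D$, any $2D+k$ of them form a candidate core.

We use the following strongly regular graphs, whose spectra are given by Brouwer and Van Maldeghem (2022). The last is the collinearity graph of a generalized quadrangle of order $(q,q^2)$, which exists for every prime power $q$.

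| Graph | $n$ | $\kappa$ | $r$ | $f$ | $D$ | $\alpha$ |
|---|---|---|---|---|---|---|
| Petersen | 10 | 3 | 1 | 5 | 4 | $1/6$ |
| Hoffman–Singleton | 50 | 7 | 2 | 28 | 21 | $1/21$ |
| Gewirtz | 56 | 10 | 2 | 35 | 20 | $1/15$ |
| Higman–Sims | 100 | 22 | 2 | 77 | 22 | $1/11$ |
| $GQ(q,q^2)$ | $(q+1)(q^3+1)$ | $q^3+q$ | $q-1$ | $q^4+q^2$ | $q^3-q^2+q$ | $1/q^2$ |

For the last family, $\log\frac1{1-\alpha}\le\frac1{q^2-1}$, so

$$
n-2D\ge q^4-q^3,\qquad M_0\le2q+\frac k{q^2-1}. \tag{10}
$$

It suffices to meet the two bounds of the lemma separately and keep the core with the smaller $M_0$.

*The bound $7k^{1/3}$.* Let $q\ge2$ be the least power of two with $q^3\ge k$. Then $q\le2k^{1/3}$, $D\le8k$ and $k\le q^4-q^3$. By (10), $M_0\le\frac{10}3q\le7k^{1/3}$.

*The bound $2\sqrt j-1/25$ for $k\le221$.* Use the following graphs. In each case $D\le32k$.

| Range of $k$ | Graph | Comparison |
|---|---|---|
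| 1–2 | Petersen | $M_0<1.83$ and $2\sqrt j=2$ |
| 3–8 | Hoffman–Singleton | $M_0<2.44$ and $2\sqrt j>2.82$ |
| 9–16 | Gewirtz | $M_0<3.87$ and $2\sqrt j>4.47$ |
| 17 | Higman–Sims | $M_0<5.82$ and $2\sqrt j=6$ |
| 18–56 | Higman–Sims | $\sqrt{2k}-M_0$ exceeds $0.09$ and $1.05$ at the two ends |
| 57–221 | $GQ(4,16)$ | $\sqrt{2k}-M_0$ exceeds $0.28$ and $0.048$ at the two ends |

In the last two rows the endpoints suffice, because $\sqrt{2k}-M_0$ is concave in $k$ and $\sqrt{2k}\le2\sqrt j$.

*The same bound for $k\ge222$.* Let $q$ be the least power of two with $q^4\ge2k$. Then $q\ge8$, $k\le q^4-q^3$ and $D<q^4<32k$. Put $x=\sqrt{2k}$. By (10),

$$
\sqrt{2k}-M_0\ge\psi(x):=x-\frac{x^2}{2(q^2-1)}-2q .
$$

The function $\psi$ is concave, and $\psi(q^2)\ge0.49q^2-2q>1$. If $q=8$, then $21\le x\le q^2$ and $\psi(21)=1.5$. If $q\ge16$, then $q^2/4\le x\le q^2$ and $\psi(q^2/4)\ge0.21q^2-2q>1$. In both cases $\psi(x)>1$. ∎

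## C Analyzing the Effect of $\tau$

**Proof of Theorem 5.3.** Put $\delta=\tau\log C+k^2/(\tau d)$. Then $\tau\le\delta$, and the arithmetic–geometric mean inequality gives $C^{-1/2}\le\delta$. Since $\theta\le1$, we may assume that $\delta$ is below a small absolute constant. In particular, $C$ is large. All implied constants in this proof are absolute.

*An upper bound on the total score.* Fix a class $i$ in the spread code, and put $\gamma=2k/d$. By (2), each antipodal pair not containing $i$ contributes at most $2\cosh(\gamma/\tau)$ to $\sum_{l\ne i}e^{g_{il}/\tau}$.

If $i$ has an antipode, that point contributes $e^{-1/\tau}\le1$. If there is also an unpaired point, the two together contribute at most $e^{-1/\tau}+e^{\gamma/\tau}\le2\cosh(\gamma/\tau)$. In all cases,

$$
m_i\le\tau\log\cosh(\gamma/\tau)\le\gamma^2/(2\tau).
$$

The spread code thus has total score at most $6k^2/(\tau d)$. With features at their prototypes, it also has $\mathcal L_{\rm var}\le Ce^{-(1-\gamma)/\tau}\le1/C$. Every minimizer of either loss therefore satisfies

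$$
M\le7\delta. \tag{11}
$$

*A lower bound on each score.* Consider a minimizer, and put $\sigma_i=\mu_i^\top v$. Jensen's inequality gives $m_i\ge(\sigma_i-1)/(C-1)$. Summing and using (11), we get $\|v\|^2\le2C$, so $|\sigma_i|\le\sqrt{2C}$. Define

$$
q_i=\sum_{l\ne i}g_{il}^2,\qquad n_i=\sum_{l\ne i}g_{il}(1+g_{il})=\sigma_i-1+q_i,
$$

$$
Z_i=\sum_{l\ne i}(1+g_{il})=C-2+\sigma_i\ge0.9C .
$$

The weights $w_l=(1+g_{il})/Z_i$, for $l\ne i$, form a probability vector. By Jensen's inequality and $\log x\le x-1$,

$$
m_i\ge\sum_lw_lg_{il}-\tau\sum_lw_l\log\big((C-1)w_l\big)\ge\frac{n_i}{Z_i}-\tau\Big((C-1)\sum_lw_l^2-1\Big).
$$

The last bracket equals $\big((C-1)q_i-(\sigma_i-1)^2\big)/Z_i^2$, which is at most $2q_i/C$. Hence

$$
m_i\ge\ell_i:=\frac{n_i}{Z_i}-\frac{2\tau q_i}C .
$$

*Summing the lower bounds.* Put

$$
Q=\sum_in_i=\|v\|^2+\operatorname{tr}F^2-2C=\|v\|^2+\|F-2I\|_F^2+2k .
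$$

Then $\|F\|\le2+\sqrt Q$ and $\sum_iq_i\le Q+C$. Also $\sum_i\sigma_i^2=v^\top Fv\le2C(2+\sqrt Q)$. It follows that

$$
\sum_i\Big|\frac{n_i}{Z_i}-\frac{n_i}C\Big|\le\frac2{C^2}\sum_i(|\sigma_i|+1+q_i)(|\sigma_i|+2)=O\Big(\frac{Q+C}{C^{3/2}}\Big).
$$

Therefore

$$
M\ge\sum_i\ell_i\ge\frac QC-O(\delta)\Big(1+\frac QC\Big)\ge\frac Q{2C}-O(\delta).
$$

With (11), this gives $Q\le C$ and $\sum_i(m_i-\ell_i)=O(\delta)$.

The first of these bounds implies $q_i\le\|F\|\le2+\sqrt C$, so $\ell_i\le O(C^{-1/2})$ for every $i$. All terms $m_i-\ell_i$ are nonnegative, so the second gives $m_i\le O(\delta)$. Finally, (1) gives $\theta_i\le m_i+\tau\log C\le O(\delta)$. ∎
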